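# Mutual Information and the Exact Capacity of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many parameters does a deep network need in order to fit a given conditional distribution? Qi, Gong and Li proposed that the answer is determined by the mutual information between features and labels. We give the asymptotically exact answer for fully connected ReLU networks whose width and depth both grow, the depth subpolynomially in the width. First, we show that a $b$-bit weight holds $\min\{b,\beta\}$ bits, where $2^\beta$ is the number of paths from its layer to the output. This covers every precision from ternary to real. Second, we show that the sum $C$ of these numbers determines the smallest attainable Fenchel–Young risk through an information bottleneck curve. The curve is attained for every dataset of polynomial size and precision, and it cannot be beaten for almost any assignment of the conditional distributions to the inputs. Finally, $n$ inputs with hard labels can be memorized exactly when $C$ exceeds $(1+o(1))\,nI(X;Y)$, however imbalanced the classes are, whereas soft labels can cost arbitrarily more than their mutual information. In particular, real-weight networks of width $m$ and depth $L$ have VC dimension $(\tfrac12+o(1))L^2m^2\log_2 m$ in this regime.

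## I. Introduction

Larger networks fit their data better, but the exchange rate between parameters and loss is still poorly understood. Two questions are basic. How much information does one parameter hold? Which property of the data decides how much of it is needed?

Experiments suggest that the first question has a sharp answer. Trained language models store a nearly constant number of bits per parameter [2], and the amount of random data that they memorize reaches a plateau as the dataset grows [3]. Theory is less precise. The VC dimension of deep ReLU networks is known up to a constant factor [4], and their memorization capacity on separated inputs up to logarithmic factors [5]. These results concern worst-case labels. They do not say which loss is attainable when the network is too small to interpolate.

The second question was raised by Qi, Gong and Li [1] within their probability distribution (PD) learning framework. They place the optimal risk between the conditional entropy of the labels and the sum of that entropy and the mutual information [1, Proposition 6]. From this they infer that mutual information determines the required number of parameters. However, neither of their bounds involves the size of the model.

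This paper finds the curve that joins the two bounds as the model grows. The contributions are as follows.

- We give an explicit capacity $C$ for a deep architecture of arbitrary weight precision. We prove that the network produces at most $2^{(1+o(1))C}$ output patterns on polynomially many inputs. For real weights this improves the growth function bound of [4], because the logarithm of the sample size is paid once per parameter instead of once per parameter and layer.
- We prove that all of this capacity can be used on every set of distinct inputs of polynomial size and precision. This also determines the VC dimension, including its leading constant.
- We determine the smallest attainable Fenchel–Young risk as a function of $C$. For cross-entropy it is the information bottleneck curve.
- We settle the proposal of [1]. It holds for hard labels, with the sharp constant. For soft labels, mutual information must be replaced by the entropy of the conditional distribution itself.

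These results concern the existence of weights. They do not assert that gradient descent finds them.

**Organization.** Section II discusses earlier work, and Section III collects notation and lemmas. Section IV defines the capacity and the bottleneck risk. Section V states the counting and storage results, and Section VI applies them to the risk. Section VII concludes. The proofs are in the appendix.

## II. Related work

Earlier work falls into two lines, the capacity of networks and the compression of labelled data.

The study of memorization by multilayer networks goes back to Baum [6]. Vershynin [7] showed that a wide range of architectures memorize as many separated points as they have weights, up to logarithms. Park et al. [8] showed that depth allows sublinearly many weights. Vardi, Yehudai and Shamir [5] found the optimal dependence on depth and bit complexity, again up to logarithms. Some separation of the inputs is necessary for such results [9]. Bartlett, Harvey, Liaw and Mehrabian [4], building on [10], bounded the VC dimension from above by counting activation patterns layer by layer, and from below by bit extraction. We use both ideas, and [4], [5] are the closest results to ours. Ou and Bölcskei [11] determined the metric entropy of ReLU networks, including quantized ones, up to constants. Madden, Fox and Thrampoulidis [12] studied the exact interpolation of arbitrary next-token distributions. To our knowledge, no earlier result gives the leading constant of the capacity of deep ReLU networks, or their exact trade-off between size and risk.

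On the information side, our risk curve is a distortion–rate function in the sense of Shannon [13]. For cross-entropy it is the information bottleneck [14], and its Bregman version appears in [15]. Our converse uses a conditioning argument of Csiszár [16]. Splitting data into short blocks that a small circuit can decode is Lupanov's principle of local coding [17]. Storing values without their keys is the idea behind retrieval data structures [18], [19]. We also use Nisan's generator [20]. What has to be shown here is that almost every weight of a prescribed network can serve as memory at the rate given by the upper bound.

## III. Preliminaries

### A. Notation

1. Logarithms, entropies and the divergence $\mathrm{KL}$ are in base 2. We write $\sigma(t)=t_+=\max\{t,0\}$, and $[E]$ for the indicator of $E$.
2. The label set $\mathcal Y$ has $K$ elements, $\Delta$ is its probability simplex, and $\mathbf 1_y$ is the one-hot vector of $y$.
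3. For a continuous, strictly convex $\Phi:\Delta\to\mathbb R$, put $\Phi^*(z)=\max_{q\in\Delta}\langle q,z\rangle-\Phi(q)$. The Fenchel–Young loss is
$$d_\Phi(q,z)=\Phi(q)+\Phi^*(z)-\langle q,z\rangle .$$
It satisfies $\inf_z d_\Phi(q,z)=0$. The negative entropy gives the softmax cross-entropy.
4. Following [1], the generalized conditional entropy and generalized mutual information are
$$\mathrm{Ent}_\Phi(\mathbf 1_Y|X)=\mathbb E\Phi(\mathbf 1_Y)-\mathbb E\Phi(q_{\mathcal Y|X}),\qquad \mathrm{Ent}_\Phi(q_{\mathcal Y|X})=\mathbb E\Phi(q_{\mathcal Y|X})-\Phi(q_{\mathcal Y}).$$

### B. Lemmas

We use five known results.

**Lemma 1** (Warren [21], in the form of [4, Lemma 17]). Let $P_1,\dots,P_N$ be polynomials of degree at most $D$ in $V\le N$ real variables. The vector $([P_j>0])_{j\le N}$ takes at most $2(2eND/V)^V$ values.

**Lemma 2** (Milnor [22, Theorem 3]). A subset of $\mathbb R^V$ defined by polynomial inequalities $P_j\ge0$, whose degrees sum to at most $D$, has at most $(2+D)^V$ connected components.

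**Lemma 3** (Bernstein [23, Section 2.7]). If $X_i\le M$ are independent and $\sum_i\mathbb EX_i^2\le v$, then for $t>0$,
$$\Pr\Big(\sum_i(X_i-\mathbb EX_i)\ge t\Big)\le\exp\Big(-\frac{t^2}{2(v+Mt/3)}\Big).$$

**Lemma 4** ([24, Theorem 11.1.3]). A sequence in $\mathcal T^n$ with empirical distribution $P$ has at least $(n+1)^{-|\mathcal T|}2^{nH(P)}$ distinct rearrangements. Together they have $P^{\otimes n}$-probability at least $(n+1)^{-|\mathcal T|}$.

For affine maps $h=(h_1,\dots,h_k)$ of $\mathbb F_2^w$ and a seed $y\in\mathbb F_2^w$, define $2^k$ blocks
$$G_h(y)_u=h_1^{u_1}\circ\cdots\circ h_k^{u_k}(y),\qquad u\in\{0,1\}^k,$$
where $h_j^0$ is the identity. Order the indices $u$ with $u_k$ as the most significant bit. A *machine with $S$ states* reads the blocks once in this order, with transitions that may depend on the position, and then accepts or rejects.

**Lemma 5** (Nisan [20]). Let $\alpha$ be the acceptance probability of such a machine on independent uniform blocks. Let $\alpha_h$ be its acceptance probability on $G_h(y)$ for uniform $y$. If the $h_j$ are independent uniform affine maps, then $\mathbb E_h|\alpha_h-\alpha|\le2^kS^22^{-w/2}$.

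Appendix A recalls the short proof of this form of Lemma 5.

### C. Setting and basics

A network has input dimension $m_0=d$, hidden widths $m_1,\dots,m_L$, and $K$ outputs:
$$x^0=x,\qquad x^l=\sigma(W^lx^{l-1}+c^l),\qquad f_\theta(x)=W^{L+1}x^L+c^{L+1}.$$
Put $m=\min_{1\le l\le L}m_l$. Hidden layer $l$ has $p_l=m_l(m_{l-1}+1)$ parameters, and $p=\sum_lp_l$.

The parameters of the hidden layers are either integers in $[-Q,Q]$ for some $Q\ge1$, or arbitrary reals. Their *precision* is $b=\log(2Q+1)$ in the first case and $b=\infty$ in the second. The output layer is always real. Its share of the parameters will be negligible.

Fix an integer $A\ge1$. A *dataset* is a joint distribution $q$ on $\{x_1,\dots,x_n\}\times\mathcal Y$, where $n\le m^A$ and the $x_i$ are distinct points of $\{0,\dots,m^A\}^d$. Its optimal risk is
$$\mathcal L^*_\Phi(q)=\inf_\theta\ \mathbb E_{(X,Y)\sim q}\,d_\Phi(\mathbf 1_Y,f_\theta(X)).$$

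A *placement* of $q$ is obtained by permuting the rows $q(x_i,\cdot)$ among the inputs. Fractions of placements refer to the uniform distribution on permutations. All placements have the same information-theoretic quantities. A special placement may be easy for geometric reasons, for example when it is linearly separable. A lower bound in terms of information can therefore hold only for most placements.

## IV. Capacity and bottleneck risk

### A. Capacity of an architecture

**Definition 1** (Capacity). Let $\beta_l=\log(m_lm_{l+1}\cdots m_L)$, the logarithm of the number of paths from layer $l$ to a given output. The capacity of the architecture is
$$C=\sum_{l=1}^LC_l,\qquad C_l=p_l\min\{b,\beta_l\}.$$

A weight cannot hold more bits than it has, and it cannot usefully hold more bits than the rest of the network can read.

**Definition 2** (Deep family). A sequence of architectures, each with its own precision, is a *deep family* if:

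- $m\to\infty$ and $\max_{0\le l\le L}m_l\le m^A$;
- $\log L=o(\log m)$;
- for every fixed $c$, the first $c$ and the last $c$ hidden layers contribute $o(C)$ to $C$.

From now on a deep family is fixed. Every statement holds for all its sufficiently late members, uniformly over the data. The constant $A$ may be increased freely.

The basic example has equal widths $m\ge d$ and depth $L\to\infty$ with $L=m^{o(1)}$. Putting $\beta=L\log m$ and summing over the layers gives
$$\frac Cp=(1+o(1))\begin{cases}b-\dfrac{b^2}{2\beta},&b\le\beta,\\[2mm] \dfrac\beta2,&b\ge\beta.\end{cases}\tag{1}$$

### B. Bottleneck risk of a dataset

Write $\rho_i(z)=\sum_yq(x_i,y)\,d_\Phi(\mathbf 1_y,z)$ for the cost of predicting $z$ at $x_i$.

**Definition 3** (Bottleneck risk). For $B\ge0$,
$$\mathcal R_\Phi(B)=\inf\Big\{\sum_{i=1}^n\mathbb E_{P_i}\rho_i\ :\ \sum_{i=1}^n\mathrm{KL}(P_i\|P)\le B\Big\},$$
where $P,P_1,\dots,P_n$ range over finitely supported distributions on $\mathbb R^K$.

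This function is the same for all placements. It decreases from the upper bound of [1] to the lower bound of [1]:
$$\mathcal R_\Phi(0)=\mathrm{Ent}_\Phi(\mathbf 1_Y|X)+\mathrm{Ent}_\Phi(q_{\mathcal Y|X}),\qquad \mathcal R_\Phi(n\log n)=\mathrm{Ent}_\Phi(\mathbf 1_Y|X).$$

Suppose that the inputs have equal mass, and let $Z$ have law $P_i$ given $X=x_i$. Then $\min_P\sum_i\mathrm{KL}(P_i\|P)=nI(X;Z)$. Optimizing the prediction attached to each value of $Z$ gives
$$\mathcal R_\Phi(B)=\mathcal R_\Phi(0)-\sup\big\{\mathrm{Ent}_\Phi(q_{\mathcal Y|Z}):\ Z-X-Y\text{ Markov},\ I(X;Z)\le B/n\big\}.\tag{2}$$
For cross-entropy the quantity being maximized is $I(Z;Y)$, so (2) is the information bottleneck.

## V. The capacity of deep networks

### A. Upper bound

A *test* is a function $F(\theta)=\langle u,f_\theta(x)\rangle+t$, with fixed $x\in\mathbb R^d$, $u\in\mathbb R^K$ and $t\in\mathbb R$.

**Proposition 1** (Counting). Let $K\le m^{1/4}$, and let $F_1,\dots,F_N$ be tests with $N=m^{O(1)}$. As $\theta$ varies, the vector $([F_j(\theta)>0])_{j\le N}$ takes at most $2^{(1+o(1))C}$ values.

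The proof is in Appendix B.

For comparison, take real weights, equal widths and $N=m^a$ with $a>2$. The layerwise count of [4] then has exponent $(a-1+o(1))C$. It leaves open whether a network can extract more information from a larger dataset. Proposition 1 shows that it cannot, which is what we need when the mutual information per input is small. The reason is that each output pattern can be recovered from the activations on only as many inputs as there are parameters, together with a short index.

### B. Lower bound

**Proposition 2** (Storage). Fix $\varepsilon\in(0,1)$. Let $\mathcal T$ be an alphabet with $|\mathcal T|\le2m^{1/4}$, and let $\rho_i:\mathcal T\to[0,m^A]$ be arbitrary costs. Let $P,P_1,\dots,P_n$ be distributions on $\mathcal T$ with
$$\sum_{i=1}^n\mathrm{KL}(P_i\|P)\le(1-\varepsilon)C.$$
Then there are symbols $t_1,\dots,t_n$ and admissible parameters such that, on input $x_i$, the last hidden layer contains the one-hot code of $t_i$, and
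$$\sum_{i=1}^n\rho_i(t_i)\le\sum_{i=1}^n\mathbb E_{P_i}\rho_i+m^{-A}.$$

The proof is in Appendix C.

The construction lets each layer play three roles. For some inputs it selects a row of stored weights, for others it selects a column, and for others it extracts digits from a weight that was read earlier. Extraction needs only a vanishing fraction of the neurons, so almost all weights remain available for storage.

**Corollary 1** (VC dimension and growth function). For binary classification, the VC dimension is $(1+o(1))C$. Moreover, on every set of $n\le m^A$ points of $\{0,\dots,m^A\}^d$, the network realizes
$$2^{(1+o(1))\min\{n,C\}}$$
labelings, and it realizes all of them if $n\le(1-\varepsilon)C$ for a fixed $\varepsilon>0$.

The proof is in Appendix D. By (1), real-weight networks of equal widths have VC dimension $(\tfrac12+o(1))L^2m^2\log m$. Thus the VC upper bound of [4] is asymptotically exact for them.

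## VI. Risk, mutual information and the number of parameters

### A. The optimal risk

We can now state the main result.

**Theorem 1** (Risk as a function of capacity). Fix $K$, $\Phi$ and $\varepsilon\in(0,1)$. There is a sequence $\xi_m\to0$, depending only on $K$ and $\Phi$, such that every dataset $q$ has the following properties.

1. Every placement $q'$ satisfies
$$\mathcal L_\Phi^*(q')\le\mathcal R_\Phi\big((1-\varepsilon)C\big)+\xi_m.$$
2. All but a fraction $2^{-\varepsilon C/2}$ of the placements $q'$ satisfy
$$\mathcal L_\Phi^*(q')\ge\mathcal R_\Phi\big((1+\varepsilon)C\big)-\xi_m.$$

If $\Phi$ is Hölder continuous, as the negative entropy is, then $\xi_m=O(m^{-c})$ for some $c>0$.

The proof is in Appendix E.

Widths, depth and precision affect the optimal risk only through the single number $C$. The data affect it only through $\mathcal R_\Phi$. By (2), the information bottleneck curve is therefore the exact trade-off between the size of a deep network and its cross-entropy.

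### B. Hard labels

A dataset has *hard labels* if its inputs have equal mass and each $x_i$ has a single label $y_i$. We assume that every label occurs. The network *memorizes* the dataset if coordinate $y_i$ is the unique largest coordinate of $f_\theta(x_i)$ for every $i$.

**Theorem 2** (Mutual information is the exact cost). Fix $\varepsilon\in(0,1)$. Consider a dataset with hard labels and $K\le m^{1/4}$ classes. Let $I=I(X;Y)$, and let $\mathcal L^*$ be the optimal cross-entropy.

1. Every placement satisfies $n\mathcal L^*\le\big(nI-(1-\varepsilon)C\big)_++1$. If $nI\le(1-\varepsilon)C$, every placement can be memorized.
2. All but a fraction $2^{-\varepsilon C/2}$ of the placements satisfy $n\mathcal L^*\ge nI-(1+\varepsilon)C$. If $nI>(1+\varepsilon)C$, none of these placements can be memorized.

The proof is in Appendix F. We draw three conclusions.

1. For equal widths, the number of parameters needed for memorization is
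$$(1+o(1))\frac{nI(X;Y)}{b}\ \text{ at fixed precision }b,\qquad (1+o(1))\frac{2\,nI(X;Y)}{L\log m}\ \text{ for real weights}.$$
This is a precise form of the proposal in [1].
2. The error terms are relative to $C$. The threshold is therefore sharp also for very rare classes, where $I\to0$, and for many classes, where $I\to\infty$.
3. As a randomly labelled dataset grows, the total number of bits saved over the constant predictor rises linearly and then stays at $(1+o(1))C$ for all polynomial sizes. This is the shape observed in [3], although those experiments concern trained transformers of finite size.

### C. Soft labels

Let $S=q_{\mathcal Y|X}$, viewed as a random element of $\Delta$.

**Corollary 2** (The cost of soft labels). Fix $K$, $\Phi$, $\varepsilon>0$ and a finitely supported law for $S$. Suppose that the inputs have equal mass.

1. If $C\ge n(H(S)+\varepsilon)$, then $\mathcal L^*_\Phi-\mathrm{Ent}_\Phi(\mathbf 1_Y|X)\to0$ for every placement.
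2. If $C\le n(H(S)-\varepsilon)$, this difference is bounded away from zero for all but a vanishing fraction of the placements.

The proof is in Appendix G.

Since $H(S)=I(X;Y)+H(S|Y)$, mutual information is the right cost exactly when distinct conditional distributions have disjoint supports. Otherwise the gap can be arbitrarily large.

For example, let the rows $(\alpha,1-\alpha)$ and $(1-\alpha,\alpha)$ be equally frequent, with $\alpha<1/2$. Let $H_2$ be the binary entropy, and define $u\in[0,\frac12]$ by $H_2(u)=(1-B/n)_+$. By (2) and the theorem of Wyner and Ziv [25], the bottleneck risk for cross-entropy is
$$\mathcal R_\Phi(B)=H_2\big(\alpha(1-u)+(1-\alpha)u\big).$$
Fitting these rows costs one bit per input, although their mutual information $1-H_2(\alpha)$ tends to zero as $\alpha\to1/2$.

## VII. Conclusion

We determined the capacity of deep ReLU networks at every weight precision, and the smallest Fenchel–Young risk that this capacity permits. Mutual information gives the exact number of parameters for hard labels, and the information bottleneck gives it in general.

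The results are asymptotic, and the construction for real weights uses about $L\log m$ bits of precision. The constants at fixed depth, and at depth polynomial in the width, remain open. So does the fraction of the capacity that gradient descent can reach.

## Appendix for Proofs

### A. Proof of Lemma 5

Arrange the block positions as the leaves of a binary tree. For a node $v$ of height $j$, let $M_v(y)$ be the 0–1 transition matrix of the machine across the leaves below $v$, when these blocks are generated from the seed $y$ by $h_1,\dots,h_j$. If $v',v''$ are the children of $v$, then
$$M_v(y)=M_{v'}(y)\,M_{v''}(h_j(y)).$$

Let $\bar M_v$ be the average over $y$, and condition on $h_1,\dots,h_{j-1}$. Each entry of $\bar M_v$ is an average of $2^w$ pairwise independent 0–1 variables. Its mean is the corresponding entry of $\bar M_{v'}\bar M_{v''}$. In the maximum row sum norm, this gives
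$$\mathbb E\|\bar M_v-\bar M_{v'}\bar M_{v''}\|\le S^22^{-w/2}.$$
Stochastic matrices have norm one, so these errors add over the fewer than $2^k$ internal nodes. The product of the averaged leaf matrices is the transition matrix for independent blocks. ∎

### B. Proof of Proposition 1

The layers with $\beta_l\ge b$ form an initial segment $1,\dots,l_0$, possibly empty. Fix their parameters, in one of $2^{\sum_{l\le l_0}C_l}$ ways. Let the remaining $V$ parameters, including those of the output layer, range over $\mathbb R^V$. Put
$$V_l=\sum_{l_0<j\le l}p_j,\qquad C'=\sum_{l_0<l\le L}C_l=\sum_{l_0<l\le L}V_l\log m_l .$$
It suffices to show that at most $2^{C'+o(C)}$ patterns arise.

We first claim that
$$V\log m=o(C).\tag{3}$$
For $l>l_0$ we have $C_l\ge p_l(L-l+1)\log m$. Hence, for every fixed $c$,
$$\log m\sum_{l_0<l\le L}p_l\le \frac Cc+\sum_{l>L-c}C_l=\frac Cc+o(C).$$
The output layer has at most $2m^{1/4}m_L$ parameters, while $C\ge p_L\ge mm_L$. This proves (3).

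*Step 1: reduction to $V$ tests.* This step adapts an idea of Warren [21]. Choose one parameter vector for each pattern. Choose $\tau_1,\dots,\tau_N>0$ smaller than every positive value that a test takes at these vectors. A locally Lipschitz image of $\mathbb R^V$ in $\mathbb R^{V+1}$ has measure zero. We may therefore choose the $\tau_j$ so that no $\theta$ satisfies more than $V$ of the equations $F_j(\theta)=\tau_j$.

For a pattern $\chi\in\{0,1\}^N$ that occurs, the closed set
$$E_\chi=\{\theta:\ F_j(\theta)\ge\tau_j\text{ if }\chi_j=1,\quad F_j(\theta)\le\tau_j\text{ if }\chi_j=0\}$$
is nonempty. Take a point of $E_\chi$ at which the set $J$ of equalities is maximal under inclusion. Then $|J|\le V$. Let
$$Z_J=\{\theta:F_j(\theta)=\tau_j\text{ for all }j\in J\}.$$

By maximality, all the other inequalities are strict on $Z_J\cap E_\chi$. This intersection is thus both open and closed in $Z_J$, so it contains a connected component of $Z_J$. That component determines $\chi_j$ for every $j\notin J$. There are at most $(2N+1)^V$ choices of $J$ and $\chi|_J$. Therefore
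$$\#\{\text{patterns}\}\le(2N+1)^V\max_{|J|\le V}\#\{\text{components of }Z_J\}.\tag{4}$$

*Step 2: activation patterns on $V$ inputs.* The tests in $J$ involve at most $V$ inputs. Fix the activation patterns of the layers before $l$ on these inputs. The pre-activations of layer $l$ are then at most $Vm_l$ polynomials of degree at most $L$ in $V_l$ variables. By Lemma 1, the logarithm of the number of joint activation patterns is at most
$$\sum_{l_0<l\le L}V_l\log\frac{4eLVm_l}{V_l}\le C'+\log(4eL^2)\sum_{l_0<l\le L}V_l+V.\tag{5}$$
Here we used $V_l\log\frac{V}{LV_l}\le V/L$. Since $\sum_lV_l\le C'/\log m$ and $\log L=o(\log m)$, the right side of (5) is $C'+o(C)$.

*Step 3: components.* For each joint activation pattern, consider the set on which the corresponding polynomial pre-activations have the prescribed weak signs. By induction over the layers, these polynomials are the true pre-activations on that set. These sets cover $\mathbb R^V$. The intersection of one of them with $Z_J$ is defined by weak polynomial inequalities whose degrees sum to $m^{O(1)}$. By Lemma 2, it has $2^{O(V\log m)}$ components.

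Combining this with (3), (4) and (5) gives at most $2^{C'+o(C)}$ patterns. ∎

### C. Proof of Proposition 2

If the weights are real, we use only integers bounded by $Q=2^{\lceil\beta_1\rceil}$. This does not change $C$. Put $\gamma=\varepsilon/30$. Implied constants may depend on $A$ and $\varepsilon$. Parameters that are not specified below are zero.

The network will hash its input to a memory cell, read that cell, and decode the content.

**Step 1: small networks.** Call a ReLU network *small* if its inputs are nonnegative integers, its depth is $O(1)$, all its layers (including the input) have width at most $m^{1/4+o(1)}$, and its parameters are integers of size $m^{O(1)}$. For integers $v$ and $j$,
$$[v\ge j]=\sigma(v-j+1)-\sigma(v-j).\tag{6}$$
Hence a small network can perform $m^{o(1)}$ of the following operations in parallel, and $O(1)$ of them in sequence.

- *Table lookup.* It can evaluate any map from a range of at most $m^{1/4}$ integers to strings of $m^{o(1)}$ bits. This includes conjunctions and parities of $m^{o(1)}$ bits, which are functions of their sum.
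- *Binary expansion of an integer of size $m^{O(1)}$.* Using (6), peel off its $O(1)$ digits in base $2^{\lfloor(\log m)/4\rfloor}$, starting from the top, and look up their bits.
- *The map $(y,u)\mapsto G_h(y)_u$, for fixed $h$, $k=O(\log m)$ and $w=m^{o(1)}$.* Cut $u$ into $O(1)$ pieces of at most $(\log m)/4$ bits. Look up the composite affine map that each piece specifies. Apply these maps in turn, using conjunctions and parities.

Every small network can be simulated with parameters in $\{-1,0,1\}$, depth $O(1)$ and width $m^{1/2+o(1)}$. To see this, treat biases as weights from a neuron of constant value 1, and put $J=\lceil m^{1/4}\rceil$. From $J$ copies of a value $v\ge0$, the next layer can form $jv$ for any integer $|j|\le J$. Thus $O(1)$ extra layers produce $J$ copies each of $v,Jv,\dots,J^{O(1)}v$. Any weight of size $m^{O(1)}$ is then available through its expansion in base $J$.

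Next we shorten the inputs. Let $k=\lceil2A\log m\rceil$. The sum over a random subset of the coordinates separates two given inputs with probability at least $1/2$. By a union bound, some $k$ subset sums separate all pairs. The first layer computes these sums. In the same way, some $k$ parities of their binary digits separate all pairs. We obtain distinct *fingerprints*
$$\varphi(x_1),\dots,\varphi(x_n)\in\{0,1\}^k.$$

Let $c_0$ be a constant number of layers that suffices for the front end of Step 4 and for the decoder of Step 5. Their depths do not depend on the layout chosen next.

**Step 2: layout of the memory.** Set
$$r=\lceil\log^3m\rceil,\qquad D=\begin{cases}2Q+1,&b\le1/\gamma,\\2,&b>1/\gamma,\end{cases}\qquad s=r\log D,\qquad w=\lceil4s\rceil.$$
Thus $D=O(1)$. A cell will hold $r$ digits in base $D$, so it has $2^s$ possible contents.

Let $c_1=\lceil(c_0+4)A/\gamma\rceil$. In each layer $l$ with $c_0<l\le L-c_1$, choose $e_l$ with
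$$\frac{\gamma m_l}{2r}<2^{e_l}\le\frac{\gamma m_l}{r}.$$
A *group* consists of $2^{e_l}$ neurons, indexed by addresses in $\{0,1\}^{e_l}$. A *bundle* consists of $r$ groups, in positions $1,\dots,r$. Form as many disjoint bundles as fit into $(1-\gamma)m_l$ neurons, and call their members *storage neurons*. There are at least $(1-2\gamma)m_l$ storage neurons, in at most $2r/\gamma$ groups.

A weight $W$ from a storage neuron of layer $l-1$ to one of layer $l$ stores $N_l$ digits as the integer $W+Q\in[0,D^{N_l})$. Here
$$N_l=\begin{cases}1,&b\le1/\gamma,\\ \lfloor(1-3\gamma)\min\{b,\beta_l\}\rfloor,&b>1/\gamma.\end{cases}$$
In both cases $D^{N_l}\le2Q+1$ and $N_l\log D\ge(1-4\gamma)\min\{b,\beta_l\}$.

A *bank* is a tuple $(l,g,\Gamma,j)$, where $g$ is a group of layer $l-1$, $\Gamma$ is a bundle of layer $l$, and $0\le j<N_l$. A *cell* is a bank together with two addresses $u_{l-1}$ and $u_l$. Consider the $r$ weights from neuron $u_{l-1}$ of $g$ to the neurons with address $u_l$ in $\Gamma$. The content of the cell consists of the coefficient of $D^j$ in each of the $r$ stored integers.

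Distinct cells use distinct digits, so their contents can be chosen independently. By the third condition of Definition 2, the set $\mathcal M$ of cells satisfies
$$(1-9\gamma)C\le s|\mathcal M|\le C=m^{O(1)}.$$

We now let a $w$-bit block name a cell. The number $N$ of banks is $m^{o(1)}$, since $L$, $r$ and $\beta_1$ are. Use $a_0=\lceil\log(N/\gamma)\rceil$ bits to select the bank. Assign at most $\lfloor(1+\gamma)2^{a_0}\lambda\rfloor$ bit strings to a bank that contains a fraction $\lambda$ of all cells. These quotas sum to at least $2^{a_0}$, so every string can be assigned.

Use two further disjoint strings of $O(\log m)$ bits, one for even layers and one for odd layers. Let $u_l$ be the first $e_l$ bits of the appropriate string. A uniform block then names any given cell with probability at most
$$\frac{1+\gamma}{|\mathcal M|}\le\frac{s}{(1-\varepsilon/3)C}.\tag{7}$$

**Step 3: reading a cell.** Suppose that layer $c_0$ contains the following *controls*: the constant 1, the fingerprint, the indicator of each bank, the address bits and their complements, and $Q$ times each of these. They are copied forward from layer to layer. From layer $c_0$ until the decoder, every non-storage neuron is present in $4r$ copies. Its outgoing weights may therefore have effective size up to $4rQ$.

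*Selection.* Put $H=2rQ^2$. A storage neuron with address $u$ in group $g'$ of layer $l'$ receives its stored weights from the preceding storage neurons, and in addition
$$o_{l',g'}-H\cdot\mathrm{Ham}(u,u_{l'}).$$
Here Ham is the Hamming distance, which is a sum of address bits and complements. When the selected bank is $(l,g,\Gamma,j)$, the offset is
$$o_{l',g'}=\begin{cases}1,&l'=l-1,\ g'=g,\\ Q,&l'=l,\ g'\in\Gamma,\\ -H,&\text{otherwise.}\end{cases}$$
Both terms are linear in the controls, with admissible coefficients. The storage neurons behave as follows.

- Before layer $l-1$, all of them are zero.
- In layer $l-1$, neuron $u_{l-1}$ of $g$ has value 1, and the others are zero.
- In layer $l$, the $r$ addressed neurons of $\Gamma$ have the values $W+Q$ of the selected weights. The others have pre-activation at most $2Q-H\le0$.
- In layer $l+1$, the stored weights contribute at most $r\cdot Q\cdot2Q=H$, which the offset cancels. So the storage neurons are zero in this layer and in all later layers.

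*Extraction.* For each position $1,\dots,r$ we maintain a register $v_{l'}$, which is an integer linear combination of non-storage neurons of layer $l'$. It starts at zero and evolves by
$$v_{l'}=\sigma(v_{l'-1}+\Sigma_{l'-1})-\sum_{a,i}D^a\big[v_{l'-1}-2Q(1-\chi_{l',a})\ge iD^a\big].\tag{8}$$

The term $\Sigma_{l'-1}$ is the sum of the storage neurons of layer $l'-1$ whose groups have the given position, minus 1 if the selected group $g$ is one of these groups. This correction is linear in the bank indicators. So $\Sigma_l=W+Q$ for the selected weight in this position, and $\Sigma$ vanishes in all other layers.

The sum in (8) runs over $0\le a<\max_lN_l$ and $1\le i<D^{\lambda_{l'}}$ with $iD^a\le2Q$, where
$$\lambda_{l'}=\Big\lfloor\frac{(1-\gamma)\log m_{l'}}{\log D}\Big\rfloor.$$
The switches $\chi_{l',a}\in\{0,1\}$ are functions of the bank, and at most one is on in each layer. By (6), one layer implements (8) with admissible coefficients.

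Leave all switches off through layer $l+1$. Then $v_{l+1}=W+Q<D^{N_l}$. In a later layer, the register is unchanged if all switches are off. If $\chi_{l',a}=1$ and $v_{l'-1}<D^{a+\lambda_{l'}}$, then
$$v_{l'}=v_{l'-1}\bmod D^a.$$
Layer $l'$ can thus delete up to $\lambda_{l'}$ leading digits. Since $\beta_l\ge c_1\log m$,
$$\sum_{l'=l+2}^{L-c_0-2}\lambda_{l'}\log D\ge(1-\gamma-o(1))\big(\beta_l-(c_0+4)A\log m\big)\ge(1-3\gamma)\beta_l\ge N_l\log D.$$

We can therefore set the switches so that $v_{L-c_0-2}=(W+Q)\bmod D^{j+1}$. The required digit is then
$$\sum_{i=1}^{D-1}[v_{L-c_0-2}\ge iD^j].$$
Switched thresholds as in (8) compute its terms in the next layer. The content of the cell is available in layer $L-c_0$.

Altogether, layer $l'$ uses at most $m^{o(1)}m_{l'}^{1-\gamma}=o(m_{l'})$ non-storage neurons, so they fit beside the storage neurons.

**Step 4: distributing the inputs.** Let $\nu=\lceil\log(2n|\mathcal T|)\rceil=O(\log m)$. Replace $P$ by a distribution whose probabilities are positive multiples of $2^{-\nu}$ and are at least $1-\frac1{2n}$ times the original ones. This increases $\sum_i\mathrm{KL}(P_i\|P)$ by at most 1.

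Let $\kappa_i$ be $\mathrm{KL}(P_i\|P)$, rounded up to a multiple of $1/n$. Then
$$\kappa_i\le\nu+1,\qquad\sum_i\kappa_i\le(1-\varepsilon)C+2.$$
The *load* of a cell is the sum of $\kappa_i$ over the inputs sent to it.

Suppose first that every input receives an independent uniform block. By (7), each cell has expected load at most $(1-\varepsilon/2)s$. By Lemma 3, its load exceeds $(1-\varepsilon/3)s$ with probability at most $e^{-\Omega(s/\nu)}$. This is smaller than every inverse power of $m$.

Now send $x_i$ to the cell named by $G_h(y)_{\varphi(x_i)}$. A machine with $m^{O(1)}$ states can add up the load of a given cell. By Lemma 5 and a union bound over $\mathcal M$, some $h$ and $y$ give
$$\text{load}\le(1-\varepsilon/3)s\quad\text{for every cell.}\tag{9}$$
Fix them. By Step 1, a front end of constant depth and width $o(m)$ computes the fingerprint, its block and the controls.

**Step 5: choosing the contents.** Put $\zeta=m^{-A}/(2n)$, and round all costs up to multiples of $\zeta$. Fix a nonempty cell, and let $\mathcal B$ index its inputs. Define the event
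$$E_{\mathcal B}=\Big\{(t_i)_{i\in\mathcal B}:\ \sum_{i\in\mathcal B}\rho_i(t_i)\le\sum_{i\in\mathcal B}\mathbb E_{P_i}\rho_i+\zeta\Big\}.$$

First draw independent symbols $t_i\sim P_i$. By Markov's inequality, $E_{\mathcal B}$ has probability at least
$$\frac{\zeta}{\zeta+\sum_{i\in\mathcal B}\mathbb E_{P_i}\rho_i}\ge m^{-O(1)}.$$

Let $\imath_i=\log(P_i(t_i)/P(t_i))$, so that $\imath_i\le\nu$. The function
$$\frac{u\ln^2u}{u\ln u-u+1}$$
extends continuously to $[0,\infty)$ and is asymptotic to $\ln u$ at infinity. It is therefore $O(\nu)$ on $[0,2^\nu]$. Substituting $u=P_i/P$ and integrating against $P$ gives
$$\mathbb E\,\imath_i^2\le O(\nu)\,\mathrm{KL}(P_i\|P).$$

By (9) and Lemma 3, $\sum_{i\in\mathcal B}\imath_i$ exceeds $(1-\varepsilon/4)s$ with probability at most $e^{-\Omega(s/\nu)}$. Changing measure on the complement of this event yields
$$P^{\otimes\mathcal B}(E_{\mathcal B})\ge m^{-O(1)}2^{-(1-\varepsilon/4)s}\ge2\cdot2^{-(1-\varepsilon/5)s}.\tag{10}$$

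Convert a block into a symbol by reading its first $\nu$ bits as an integer and comparing it with $|\mathcal T|$ thresholds. Choose the thresholds so that a uniform block gives the law $P$. A seed $y'$ then gives each input $x_i$ the symbol of $G_{h'}(y')_{\varphi(x_i)}$.

Each event $E_{\mathcal B}$ is decided by a machine with $m^{O(1)}$ states. By Lemma 5, there is an $h'$ for which the errors, summed over all cells, are at most $m^{O(1)}2^{-2s}\le2^{-s}$. Fix it. By (10), for every cell, at least a fraction $2^{-(1-\varepsilon/5)s}$ of the seeds produce $E_{\mathcal B}$.

Finally, write the $2^s$ possible contents in binary, and map them to seeds by a uniformly random affine map over $\mathbb F_2$. The resulting seeds are uniform and pairwise independent. For a given cell, the expected number of contents that produce $E_{\mathcal B}$ is at least $2^{\varepsilon s/5}$. By Chebyshev's inequality, there is no such content with probability at most $2^{-\varepsilon s/5}$. So one affine map works for all cells. Fix it, and store a successful content in each cell.

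The decoder maps the content to a seed, computes the block indexed by the fingerprint, and outputs the one-hot code of its symbol. It is a small network, so its ternary simulation fits in the last $c_0$ layers.

There are at most $n$ nonempty cells. The slack in the events $E_{\mathcal B}$ and the rounding of the costs therefore add at most $2n\zeta=m^{-A}$ to $\sum_i\mathbb E_{P_i}\rho_i$. ∎

### D. Proof of Corollary 1

Let $n\le(1-\varepsilon)C$, and let $y_1,\dots,y_n$ be binary labels. Apply Proposition 2 with $P$ uniform, $P_i$ the point mass at $y_i$, and $\rho_i(t)=[t\ne y_i]$. The number of errors is less than one, so it is zero. Hence every such set of inputs is shattered. Applying this to subsets gives the lower bound on the number of labelings.

The upper bound follows from Proposition 1 and the trivial bound $2^n$. Proposition 1 allows arbitrary real inputs, so it also bounds the VC dimension by $(1+o(1))C$. After increasing $A$, the grid contains more than $C$ points, which gives the matching lower bound. ∎

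### E. Proof of Theorem 1

*Rounding the outputs.* Let $\omega$ be the modulus of continuity of $\Phi$ in the $\ell_1$ norm, and let $O_\Phi=\max\Phi-\min\Phi$. Fix an integer $M\ge1$.

Adding a constant to all coordinates of $z$ does not change the loss, so normalize $\max_yz_y=0$. Put $z'_y=\max\{z_y,-M\}$. Obtain $\hat z$ by rounding the coordinates of $z'$ up to multiples of $1/M$. The vector $\hat z$ takes at most $(M^2+1)^K$ values. It is determined by the comparisons $z_y-z_{y'}>j/M$ with $|j|\le M^2$.

Let $\pi\in\Delta$ attain $\Phi^*(z')$, and choose $y_0$ with $z_{y_0}=0$. Comparing $\pi$ with $\mathbf 1_{y_0}$ shows that $\pi$ has mass at most $O_\Phi/M$ on the clipped coordinates. Move this mass to $y_0$. The resulting $\pi'$ satisfies $\langle\pi',z\rangle\ge\langle\pi,z'\rangle$, so
$$\Phi^*(z')\le\Phi^*(z)+\omega(2O_\Phi/M).$$
We also have $\Phi^*(\hat z)\le\Phi^*(z')+1/M$ and $\hat z\ge z$. Consequently, for every $y$,
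$$d_\Phi(\mathbf 1_y,\hat z)\le d_\Phi(\mathbf 1_y,z)+\omega(2O_\Phi/M)+\frac1M.\tag{11}$$

Take the largest $M$ with $(M^2+1)^K\le m^{1/4}$. Let $\mathcal T$ be the set of rounded vectors, and put
$$\xi_m=\omega(2O_\Phi/M)+\frac1M+\frac2m.$$
This sequence has the stated properties.

*Proof of Conclusion 1.* Choose distributions that attain $\mathcal R_\Phi((1-\varepsilon)C)$ to within $1/m$, and push them forward under $z\mapsto\hat z$. The divergences do not increase, and the cost increases by at most the error in (11). On $\mathcal T$ the costs are at most $M+O(1)\le m^A$. Apply Proposition 2, and let the output layer send the one-hot code of each $t\in\mathcal T$ to the vector $t$.

*Proof of Conclusion 2.* Put $B=(1+\varepsilon)C$ and
$$E=\Big\{t\in\mathcal T^n:\ \sum_i\rho_i(t_i)<\mathcal R_\Phi(B)\Big\}.$$
We claim that $P^{\otimes n}(E)\le2^{-B}$ for every distribution $P$ on $\mathcal T$. Suppose that $P^{\otimes n}(E)>0$, and let $P_1,\dots,P_n$ be the marginals of $P^{\otimes n}(\cdot\mid E)$. Their total expected cost is less than $\mathcal R_\Phi(B)$. By Definition 3 and the subadditivity of entropy,
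$$B<\sum_i\mathrm{KL}(P_i\|P)\le\mathrm{KL}\big(P^{\otimes n}(\cdot\mid E)\,\big\|\,P^{\otimes n}\big)=-\log P^{\otimes n}(E).$$
This proves the claim.

Fix a sequence of rounded network outputs on $x_1,\dots,x_n$, and let $P$ be its empirical distribution. Its risk under a random placement has the law of $\sum_i\rho_i(t_i)$, where $t$ is a uniform rearrangement of the sequence. By Lemma 4 and the claim, this risk is below $\mathcal R_\Phi(B)$ with probability at most $(n+1)^{|\mathcal T|}2^{-B}$.

By Proposition 1, there are at most $2^{(1+o(1))C}$ sequences of rounded outputs. Also $|\mathcal T|\log(n+1)=o(C)$, since $C\ge m^2$. So, outside a fraction $2^{-\varepsilon C/2}$ of the placements, every rounded network has risk at least $\mathcal R_\Phi(B)$. Inequality (11) completes the proof. ∎

### F. Proof of Theorem 2

For hard labels, $I=H(Y)$ and $nI=-\sum_i\log q_{\mathcal Y}(y_i)$. The case $I=0$ is trivial. Write $\delta_t$ for the point mass at $t$.

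*Proof of Conclusion 1.* Let $\mathcal T=\mathcal Y\cup\{\bot\}$ and $\lambda=\min\{1,(1-\varepsilon)C/(nI)\}$. Put
$$P_i=\lambda\delta_{y_i}+(1-\lambda)\delta_\bot,\qquad P=\lambda q_{\mathcal Y}+(1-\lambda)\delta_\bot.$$
Then $\sum_i\mathrm{KL}(P_i\|P)=\lambda nI\le(1-\varepsilon)C$.

Let the output layer send $\bot$ to the logits $\log q_{\mathcal Y}$, and send $y$ to $\log(4nK)\,\mathbf 1_y$. The latter vector has loss at most $1/(2n)$ on the label $y$. Let $\rho_i$ be the resulting loss on $y_i$, which is $O(\log m)$. Proposition 2 gives total loss at most
$$(1-\lambda)nI+\tfrac12+m^{-A}\le\big(nI-(1-\varepsilon)C\big)_++1.$$
If $\lambda=1$, use the costs $\rho_i(t)=[t\ne y_i]$ instead. The number of errors is then less than one, so the dataset is memorized.

*Proof of Conclusion 2.* Round the outputs as in Appendix E, with $M=m^{2A}$. For the negative entropy, $O_\Phi=\log K$, and $\omega(t)\le t\log(K/t)$ for $t\le1/2$ [24, Theorem 17.3.3]. By (11), rounding increases the total loss by at most 1. The rounded outputs are determined by $m^{O(1)}$ tests. By Proposition 1, they form at most $2^{(1+o(1))C}$ sequences.

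Through the softmax, each such sequence defines a probability distribution on $\mathcal Y^n$. A labeling has total loss at most $\Lambda$ exactly when its probability is at least $2^{-\Lambda}$. So at most $2^\Lambda$ labelings have this property. Take $\Lambda=nI-(1+\varepsilon)C+1$. By Lemma 4, the fraction of placements with $n\mathcal L^*<nI-(1+\varepsilon)C$ is at most
$$2^{(1+o(1))C}\,2^{\Lambda}\,(n+1)^K\,2^{-nI}\le2^{-\varepsilon C/2}.$$

Finally, if a placement is memorized, scaling the output layer sends its loss to zero. This is impossible when $n\mathcal L^*\ge nI-(1+\varepsilon)C>0$. ∎

### G. Proof of Corollary 2

Taking $Z=S$ in (2) shows that $\mathcal R_\Phi(B)=\mathrm{Ent}_\Phi(\mathbf 1_Y|X)$ for $B\ge nH(S)$.

Conversely, for a distribution $\mu$ on the finite support of $S$, put
$$g(\mu)=\sum_s\mu(s)\Phi(s)-\Phi\Big(\sum_s\mu(s)s\Big).$$
The function $g$ is continuous. By strict convexity, it vanishes only at point masses. Let $\mu_Z$ be the law of $S$ given $Z$. In (2), the excess of the risk of $Z$ over $\mathrm{Ent}_\Phi(\mathbf 1_Y|X)$ is $\mathbb Eg(\mu_Z)$.

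If $I(X;Z)\le H(S)-\varepsilon/2$, then $\mathbb EH(\mu_Z)\ge\varepsilon/2$. So $H(\mu_Z)\ge\varepsilon/4$ with probability bounded below. By compactness, $g$ is bounded away from zero on such distributions. Hence $\mathcal R_\Phi(B)-\mathrm{Ent}_\Phi(\mathbf 1_Y|X)$ is bounded away from zero for $B\le n(H(S)-\varepsilon/2)$.

Both conclusions now follow from Theorem 1, applied with a sufficiently small constant in place of $\varepsilon$. ∎
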